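# Coexistence of a Cellular User and Many IoT Devices on One Reconfigurable Intelligent Surface: A Three-Halves Law via Plank Theorems for Area

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a reconfigurable intelligent surface (RIS) that belongs to a cellular user (UE) and must serve $N$ Internet-of-Things (IoT) devices with the same fixed configuration. We determine, up to absolute constants, what can be guaranteed for arbitrary channels. If the UE gives up a fraction $\eta$ of its optimal power gain, every device can receive a fraction of order $\eta^{3/2}/N+\eta/N^2$ of its own optimal gain, and no larger order is possible. The result follows from a dimension-free plank theorem for products of arbitrary planar convex sets. It shows that an element's ability to serve many devices is governed by the area of its set of reflection coefficients. A randomized local search attains the bound in polynomially many steps. Under a mean-square constraint we obtain the exact constant, which extends Ball's complex plank theorem to all real ellipsoids.

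## I. Introduction

An RIS improves a wireless link by making many reflected paths add coherently [2]. For one link, the optimal configuration aligns their phases, and a few bits per element are enough to approach it [3]. The same configuration, however, may cancel the signal of another transmitter completely.

This conflict shapes the hybrid network of Tong *et al.* [1], in which IoT devices borrow surfaces deployed for cellular users. There, a device may use an RIS only while it is idle, and each RIS carries at most one device. The devices therefore compete through a multi-player bandit algorithm. Ref. [1] closes by asking how UE and IoT signals can coexist on one RIS, and how one RIS can serve many devices once channel state information (CSI) is available.

We answer these questions in the worst case over the channels, with the CSI taken as known. Earlier guarantees concern different quantities. Semidefinite relaxation approximates complex multicast beamforming within a factor $O(N)$ [4], but it does not hold an incumbent near its individual optimum. Ref. [5] studies out-of-band users under statistical channel models. Ref. [6] compares power-based one-bit designs with the max-min optimum.

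The configurations that are bad for one device form a neighborhood of a complex hyperplane, called a *complex plank*. Coexistence is thus a plank covering problem [7]. Ball's real plank theorem [8] holds for every symmetric convex body and yields power shares of order $1/N^2$. Ball's complex theorem [9], [10] and its affine extension [11] yield $1/N$, but for a Euclidean ball. The recent real inequalities in [13] also concern Hilbert space. Nazarov's theorem [12] allows per-element constraints, but it needs a Bessel inequality, which correlated channels violate.

Protecting the UE confines each element to a thin set, of length about $\sqrt\eta$ and width about $\eta$. Neither a segment nor a disc inside this set gives the right answer. The main contributions are as follows.

- We prove an *area law* for products of arbitrary planar convex sets. Its constant is independent of their shapes and their number (Theorem 1).
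- We characterize, up to constants, all IoT demands that can always be met at a given loss to the UE (Theorem 2). The guarantee persists for large surfaces with discrete phases (Corollary 1).
- We prove the area law with the best possible constant for ellipsoids (Theorem 3).

Several ingredients come from earlier work. Maximizing a sum of logarithms and using subharmonicity goes back to [9], [10]. Gaussian weights appear in [11], and a smooth substitute for a sup-norm constraint appears in [12]. Lemma 1 is a semidefinite form of Grothendieck–Maurey factorization [14]. The potential used for Theorem 3 is that of the elliptic Ginibre ensemble [15].

Sections II and III give the model and the problem. Section IV sets up the framework, and Section V presents the algorithm and the theorems. Section VI compares them with baseline schemes, and Section VII concludes. The proofs are in the appendices. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

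## II. System Model

### A. Channel Models

An RIS with $L$ passive elements reflects the signals of a UE, indexed by $0$, and of devices $1,\dots,N$ to a base station. A configuration is a vector $\theta\in\mathbb C^L$ with $|\theta_l|\le1$. The channel of transmitter $n$ is
$$f_n(\theta)=d_n+\sum_{l=1}^L h_{nl}\theta_l ,$$
where $d_n\in\mathbb C$ is the direct path and $h_n\in\mathbb C^L\setminus\{0\}$ is the cascaded channel. No statistical model is assumed.

With the surface to itself, transmitter $n$ attains the amplitude $|d_n|+\|h_n\|_1$. We define its *share* under $\theta$ as
$$\rho_n(\theta)=\frac{|f_n(\theta)|^2}{(|d_n|+\|h_n\|_1)^2}.$$

### B. Signal Model and Achievable Data Rate

The transmitters use orthogonal slots or subchannels, and the RIS is not reconfigured between them. The power of noise and external interference is fixed. Hence the signal-to-interference-plus-noise ratio of device $n$ is $\Gamma_n\rho_n(\theta)$, where $\Gamma_n$ is its value under exclusive use. A spreading factor with demodulation threshold $\Psi$, and its data rate, are available when $\rho_n(\theta)\ge\Psi/\Gamma_n$.

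## III. Problem Formulation

Fix $\eta\in(0,1/2]$. A configuration is *admissible* if $\rho_0(\theta)\ge1-\eta$. Given demands $\rho_n^*>0$, the problem is to find an admissible $\theta$ with
$$\rho_n(\theta)\ge\rho_n^*,\qquad n=1,\dots,N .$$
The demands are *universally feasible* if such a $\theta$ exists for every $L$ and all channels. Our goal is to characterize these demands. A *weight vector* is a vector $w$ with $w_n>0$ and $\sum_nw_n=1$.

## IV. Area-Based Sharing Framework

### A. Protecting the UE

Let $\theta^0$ be a unit-modulus configuration that aligns all paths of the UE. Define the circular segment
$$Q_\eta=\{\zeta\in\mathbb C:\ |\zeta|\le1,\ \operatorname{Re}\zeta\ge\sqrt{1-\eta}\}.$$
If $\theta_l\in\theta_l^0Q_\eta$ for all $l$, then $|f_0(\theta)|\ge|d_0|+\sqrt{1-\eta}\,\|h_0\|_1$, so $\theta$ is admissible. The segment has diameter $2\sqrt\eta$. It contains a triangle with this base and height at least $\eta/2$, so its area is at least $\eta^{3/2}/2$.

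### B. The Normalized Problem

Appendix C reduces general convex sets to rectangles and removes the direct paths. In Sections IV-B to V-B, we therefore take $d_n=0$ and $\|h_n\|_1=1$. Coordinate $l$ ranges over $[-1,1]+i\beta_l[-1,1]$, where $\beta_l\in[0,1]$. We seek a point $z$ with
$$|f_n(z)|\ge c_0\sum_l|h_{nl}|\,t_{nl}\quad\text{for all }n,\qquad t_{nl}=\max\{\sqrt{w_n\beta_l},\,w_n\},\tag{1}$$
where $c_0\in(0,1]$ is an absolute constant.

Put $\tau=1/(2N)$. Replacing $w_n$ by $(w_n+1/N)/2$ costs at most a factor of $2$ in (1), so we assume $w_n\ge\tau$. Replacing any $\beta_l<\tau$ by $0$ then leaves $t_{nl}$ unchanged, so we also assume $\beta_l\in\{0\}\cup[\tau,1]$.

A *state* is a pair $(x,y)\in(-1,1)^L\times(-1,1)^L$ with $y_l=0$ whenever $\beta_l=0$. It represents the point $z=x+i\beta y$. Operations on vectors are coordinatewise, with $0/0=0$.

### C. The Potential Function

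We first assign a weight to each element.

**Lemma 1.** *There are a real matrix $X\succeq0$ with $X_{ll}\le1$ and a probability vector $\mu$ with $\mu_l\ge1/(2L)$ such that the following holds. If $G\sim\mathcal N(0,X)$ and $m_n^2=\mathbb E|f_n(G)|^2$, then $m_n>0$ and*
$$\sum_nw_n\frac{|f_n(u)|^2}{m_n^2}\le4\sum_l\mu_l|u_l|^2\qquad\text{for all }u\in\mathbb C^L.\tag{2}$$

*Proof:* See Appendix A.

Write $\|u\|_{\mu,p}=(\sum_l\mu_l|u_l|^p)^{1/p}$. For $|s|<1$, let $\kappa(s)=1/(1-s^2)$ and $\phi(s)=e^{\kappa(s)}$. The function $\phi$ is convex, and $\phi(0)=e$. Define
$$U(z)=\sum_nw_n\log|f_n(z)|,\qquad \Phi(x,y)=\sum_l\mu_l\big[\phi(x_l)+\beta_l\phi(y_l)\big].$$
The potential is $F(x,y)=U(x+i\beta y)-\Phi(x,y)$.

## V. The Sharing Algorithm

### A. Local Search with Cauchy Moves

Let $\vartheta$ be uniform on $[0,2\pi)$, and let $\xi$ be an independent standard Cauchy variable. For $a,b\in\mathbb C$, the Jensen and Poisson formulas give
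$$\mathbb E\log|a+be^{i\vartheta}|=\log\max\{|a|,|b|\},\tag{3}$$
$$\mathbb E\log|a+b\xi|=\max_\pm\log|a\pm ib|\ \ge\ \log\max\{|a|,|b|\}.\tag{4}$$
By (3), a circular perturbation helps a device that is near a null and harms no device on average. A thin rectangle may have no room for the circle. In that case, (4) lets us replace an imaginary displacement by a random real one:
$$\mathbb E\,U(z+\xi v)\ge U(z+iv).\tag{5}$$
A Cauchy displacement can leave the rectangle. The next lemma repairs this.

**Lemma 2.** *Given a state $(x,y)$ and a target $\zeta\in\mathbb C^L$, one can sample a state $\mathrm{Repair}(x,y;\zeta)$ with*
$$\mathbb E\,F\big(\mathrm{Repair}(x,y;\zeta)\big)\ge U(\zeta)-\Phi(x,y)-C\|\zeta-x-i\beta y\|_{\mu,2}^{1/6}.$$

*Proof:* See Appendix A.

At the current state $(x,y)$, define the truncation $\tilde u$ of a real vector $u$ as follows. If $\|u\|_{\mu,48}>1$, then $\tilde u=0$. Otherwise, $\tilde u$ keeps the coordinates with $4|u_l|\kappa(x_l)^2\le1$ and sets the others to zero. Put
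$$\mathrm{Move}(u,y')=\mathrm{Repair}(x+\tilde u,\ y';\ x+u+i\beta y').$$

**Algorithm 1 (RIS sharing).**

1. Compute $X$ and $\mu$. Draw $G_0\sim\mathcal N(0,I)$, and set $x=G_0/(2\|G_0\|_\infty)$ and $y=0$.
2. In each of $J$ iterations, sample all the candidates below. Go to the one with the largest $F$ if it improves on the current state.
   - **(a)** For each nonempty level set $B=\{l:\lfloor\kappa(x_l)\rfloor=k\}$, sample $\mathrm{Repair}(x1_{B^c},y;\,x+i\beta y)$.
   - **(b)** For each nonempty level set $B=\{l:\lfloor\kappa(y_l)\rfloor=k\}$, put $v=\tau y1_B$ and sample $\mathrm{Move}(\xi v,\ y-v/\beta)$.
   - **(c)** For each $n$, put $v_l=t_{nl}e^{i(\vartheta-\arg h_{nl})}$ and $A=\{l:4t_{nl}\kappa(y_l)^2>\beta_l\}$. Sample $\mathrm{Move}\big(\operatorname{Re}v+\xi1_A\operatorname{Im}v,\ \ y+1_{A^c}\operatorname{Im}v/\beta\big)$.
3. Return the visited point that maximizes $\min_n|f_n(z)|/\sum_l|h_{nl}|t_{nl}$.

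Candidates (a) and (b) keep most elements away from the sides of their rectangles. Candidate (c) moves device $n$ away from its null.

### B. Complexity and Feasibility Analysis

**Proposition 1.** *For $J\ge CNL\log(2L)$, the output of Algorithm 1 satisfies (1) with probability at least $1/2$. In particular, a point satisfying (1) always exists.*

*Proof:* See Appendix B.

Step 1 solves one convex semidefinite problem and its dual. Exact optimality is unnecessary, since any absolute constant in (2) suffices. Each iteration samples at most $N+2L$ candidates, at a cost of $O(L^2+NL)$ real operations each.

### C. Upper and Lower Bounds on the Shares

**Theorem 1 (area law).** *Let $w$ be a weight vector.*

*(i) Let $Q_1,\dots,Q_L\subset\mathbb C$ be nonempty compact convex sets, with areas $S_l$ and diameters $D_l$. For all channels there is $\theta\in Q_1\times\dots\times Q_L$ such that*
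$$|f_n(\theta)|\ge c\sum_{l=1}^L|h_{nl}|\left(\sqrt{w_nS_l}+w_nD_l\right),\qquad n=1,\dots,N.$$

*(ii) Let $Q$ be a nonempty compact convex set with area $S$ and diameter $D$. For every $L$ there are channels with $h_{nl}=1/L$ such that every $\theta\in Q^L$ has $|f_n(\theta)|\le5(\sqrt{w_nS}+w_nD)$ for some $n$.*

**Theorem 2 (three-halves law).** *Let $w$ be a weight vector and $\eta\in(0,1/2]$.*

*(i) For all channels there is an admissible $\theta$ with*
$$\rho_n(\theta)\ge c\,(w_n\eta^{3/2}+w_n^2\eta),\qquad n=1,\dots,N.$$

*(ii) For every even $L$ there are channels without direct paths such that every admissible $\theta$ has $\rho_n(\theta)\le72\,(w_n\eta^{3/2}+w_n^2\eta)$ for some $n$.*

*(iii) Define the load of a demand vector by*
$$\Sigma=\sum_{n=1}^N\min\left\{\frac{\rho_n^*}{\eta^{3/2}},\ \sqrt{\frac{\rho_n^*}{\eta}}\right\}.$$
*The demands are universally feasible if $\Sigma\le c$, and they are not if $\Sigma>144$.*

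**Corollary 1 (discrete phases).** *Suppose that $\max_l|h_{nl}|\le\chi\|h_n\|_1/L$ for every device. If*
$$2^b\ge4\pi/\sqrt\eta\qquad\text{and}\qquad L\ge C\chi N\min\{\sqrt N,\eta^{-1/4}\},$$
*then Theorem 2(i) holds with every $\theta_l$ a $2^b$-th root of unity.*

*Proof:* See Appendix C for both theorems and the corollary.

**Remark 1.** Suppose that complex planks $\{|f_n|\le r_n\}$, with $\|h_n\|_1=1$ and $r_n>0$, cover $Q^L$. Then discs of radii $Cr_n$ can cover $Q$ itself. To see this, choose $\lambda>0$ and a weight vector with $\sqrt{w_nS}+w_nD=\lambda r_n$. Theorem 1(i) gives $\lambda\le1/c$, and the proof of part (ii) covers $Q$ by discs of radii $5\lambda r_n$. Thus the covering problem is equivalent to the planar one in every dimension.

**Remark 2.** Theorem 2(i) also protects a weighted sum of the powers of several UEs. Write this sum as $\|d+H\theta\|_2^2$, and let $a$ be the unit vector along $d+H\theta$ at a maximizer. Then $f_0=a^{\mathsf H}(d+H\theta)$ satisfies $|f_0|\le\|d+H\theta\|_2$, and the two sides have the same maximum.

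For a mean-square constraint, the constant in the area law can be found exactly.

**Theorem 3 (sharp area law).** *Let $a_l,b_l>0$ and*
$$\mathcal E=\Big\{x+iy:\ \sum_l\big(x_l^2/a_l^2+y_l^2/b_l^2\big)\le1\Big\}.$$
*For all channels and every weight vector there is $z\in\mathcal E$ with*
$$|f_n(z)|^2\ge w_n\sum_la_lb_l|h_{nl}|^2,\qquad n=1,\dots,N.$$
*For every $\mathcal E$, the statement becomes false if the right side is multiplied by a constant greater than $1$.*

*Proof:* See Appendix D.

**Remark 3.** The case $a_l=b_l=1$ is the complex plank theorem of [9], [11]. By the Williamson and Euler normal forms, every real ellipsoid in $\mathbb C^L$ of symplectic capacity $\pi$ contains a translated unitary image of some $\mathcal E$ with all $a_lb_l=1$. Hence, if complex planks of Euclidean radii $r_n$ cover any ellipsoid, then $\sum_n\pi r_n^2$ is at least its capacity. This proves, for such coverings, the subadditivity inequality proposed in [16].

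## VI. Comparison with Baseline Schemes

Since the results concern the worst channels, we compare bounds rather than simulations. The table gives the order of the common share for equal weights.

| Scheme inside $\prod_l\theta_l^0Q_\eta$ | Worst-case share |
|---|---|
| Real plank theorem [8] on the chords | at least $\eta/N^2$ |
| Complex plank theorem [11] on an inscribed ball | at least $\eta^2/(NL)$ |
| Any scheme using two fixed points of $Q_\eta$ | at most $\eta/N^2$ |
| Any scheme using a fixed disc in $Q_\eta$ | at most $\eta^2/N$ |
| Theorem 2, optimal among all admissible schemes | $\eta^{3/2}/N+\eta/N^2$ |

The third and fourth rows follow from Theorem 1(ii). For a common demand $\rho^*\le\eta^2$, the real plank theorem admits of order $\sqrt{\eta/\rho^*}$ devices, whereas the true order is $\eta^{3/2}/\rho^*$. With the 8-bit elements of [1], the resolution condition of Corollary 1 holds for every $\eta\ge0.0025$.

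## VII. Conclusion and Discussion

This paper determined the worst-case tradeoff between a cellular user and any number of IoT devices sharing one RIS configuration. The exponent $3/2$ comes from the area of the circular segment in which an element can move without harming the UE.

The constant in Theorem 1(i) was not optimized, and the value given by the proof is too small for a link budget. Its best value remains open, as does the cost of reaching these shares from one-bit feedback without CSI.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $H_n=\operatorname{Re}(h_nh_n^{\mathsf H})$, so that $u^{\mathsf T}H_nu=|f_n(u)|^2$ for real $u$. Choose $X$ to maximize $\sum_nw_n\log\operatorname{tr}(H_nX)$ subject to $X\succeq0$ and $X_{ll}\le1$. Since $I$ is feasible, $m_n^2=\operatorname{tr}(H_nX)>0$.

Put $W=\sum_nw_nH_n/m_n^2$. By first-order optimality, the maximum of $\operatorname{tr}(WX')$ over feasible $X'$ is $1$. This program is strictly feasible, so duality gives a probability vector $\nu$ with $W\preceq\operatorname{diag}\nu$. Take $\mu_l=\nu_l/2+1/(2L)$. Then (2) holds with constant $2$ for real $u$. The complex case follows from $|f_n(u)|^2\le2|f_n(\operatorname{Re}u)|^2+2|f_n(\operatorname{Im}u)|^2$. ∎

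*Proof of Lemma 2.* Let $z=x+i\beta y$, $u=\zeta-z$ and $\delta=\|u\|_{\mu,2}$. If $\delta=0$, return $(x,y)$. Otherwise, put $r=\delta^{1/3}$ and draw $G\sim\mathcal N(0,X)$. For $k\ge1$, let $G^{(k)}$ keep the coordinates of $G$ with $k-1\le|G_l|<k$ and be zero elsewhere. With independent standard Cauchy variables $\xi_k$, define
$$g=\sum_kk^{-4}\xi_kG^{(k)},\qquad R=\|g\|_\infty,\qquad (x',y')=\frac{(x+rg,\ y)}{1+2rR}.$$
Return $(x',y')$.

We have $\mathbb ER^{1/2}\le\mathbb E|\xi|^{1/2}\sum_kk^{-3/2}\le C$. The output is a convex combination of $(x,y)$ and $(g/(2R),0)$, with weight at most $(2rR)^{1/2}$ on the latter. It is therefore a state, and $\Phi(x',y')\le\Phi(x,y)+C(rR)^{1/2}$. By homogeneity, $U(x'+i\beta y')=U(z+rg)-\log(1+2rR)$. Hence
$$\mathbb EF(x',y')\ge\mathbb EU(z+rg)-\Phi(x,y)-Cr^{1/2}.\tag{6}$$

Let $b_{nk}=|f_n(G^{(k)})|/m_n$ and $s_n=\max_kk^{-4}b_{nk}$. Condition on $G$ and apply (4) to each $\xi_k$ in turn, leaving the maximizing index for last. This gives
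$$\mathbb E\big[\log|f_n(z+rg)|\ \big|\ G\big]\ge\log\max\{|f_n(z)|,\,rm_ns_n\}\ge\log|f_n(\zeta)|-\log\Big(1+\frac{|f_n(u)|}{rm_ns_n}\Big).$$
Put $\gamma_n=|f_n(G)|/m_n$ and $Y_n=\sum_kk^2b_{nk}^{1/2}$. Then $\gamma_n\le\sum_kb_{nk}\le s_n^{1/2}Y_n$, so $s_n^{-1/4}\le Y_n^{1/2}\gamma_n^{-1/2}$.

Let $\tilde{\mathbb E}$ average over $G$ and over an index $n$ drawn from $w$. We use $\log(1+s)\le4s^{1/4}$ and Hölder's inequality with exponents $8,8,4/3$ to obtain
$$\mathbb EU(z+rg)\ge U(\zeta)-4r^{-1/4}\Big(\tilde{\mathbb E}\frac{|f_n(u)|^2}{m_n^2}\Big)^{1/8}\big(\tilde{\mathbb E}Y_n^4\big)^{1/8}\big(\tilde{\mathbb E}\gamma_n^{-2/3}\big)^{3/4}.$$
The three averages are bounded as follows.

- The first is at most $4\delta^2$, by (2).
- Again by (2), $\tilde{\mathbb E}b_{nk}^2\le4\mathbb E\|G^{(k)}\|_{\mu,2}^2\le8k^2e^{-(k-1)^2/2}$. Minkowski's inequality gives $(\tilde{\mathbb E}Y_n^4)^{1/4}\le\sum_kk^2(\tilde{\mathbb E}b_{nk}^2)^{1/4}\le C$.
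- The real or the imaginary part of $f_n(G)/m_n$ is a centered Gaussian of variance at least $1/2$. Thus $\mathbb E\gamma_n^{-2/3}\le C$.

Therefore $\mathbb EU(z+rg)\ge U(\zeta)-C(\delta/r)^{1/4}$. Since $(\delta/r)^{1/4}=r^{1/2}=\delta^{1/6}$, the lemma follows from (6). ∎

## Appendix B: Proof of Proposition 1

Let $\psi=\kappa^4e^\kappa$. Differentiation gives $\phi''(s)=(4s^2\kappa^4+8s^2\kappa^3+2\kappa^2)e^\kappa\le14\psi(s)$. If $4|a|\kappa(s)^2\le1$, then $|s\pm a|<1$ and $1/\kappa(s\pm a)\ge1/\kappa(s)-2|a|$, which gives $\kappa(s\pm a)\le\kappa(s)+1$. Consequently,
$$\phi(s+a)+\phi(s-a)-2\phi(s)\le C\psi(s)a^2\qquad\text{if }4|a|\kappa(s)^2\le1.\tag{7}$$
The same observation shows that every pair passed to Repair is a state.

Put $\epsilon=\tau/(2L)$. Call a state with finite $F$ *stable* if each candidate in Step 2 has expected potential at most $F(x,y)+\epsilon$. We first show that every stable state satisfies (1).

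*1) Real coordinates.* Consider candidate (a) at level $k$. Lemma 2 and stability give
$$\sum_{l\in B}\mu_l(\phi(x_l)-e)\le C\mu(B)^{1/12}+\epsilon .$$
Since $\epsilon\le\mu(B)\le1$, we get $e^k\mu(B)\le C\mu(B)^{1/12}$, that is, $\mu(B)\le Ce^{-12k/11}$. As $24/23<12/11$, summing over the levels yields
$$\|\psi(x)\|_{\mu,24/23}\le C,\qquad\|\kappa(x)^{22}\|_{\mu,4}\le C.\tag{8}$$

*2) The cost of a move.* Let $\Lambda(s)=\min\{s^2,s^{1/6}\}$. We claim that, whenever $u$ and $-u$ have the same law,
$$\mathbb EF(\mathrm{Move}(u,y'))\ge\mathbb EU(x+u+i\beta y')-\mathbb E\Phi(x,y')-C\,\mathbb E\Lambda(\|u\|_{\mu,48}).\tag{9}$$
Write $s=\|u\|_{\mu,48}$. If $s>1$, then $\tilde u=0$, and the error in Lemma 2 is at most $Cs^{1/6}$.

If $s\le1$, then $|u-\tilde u|\le|u|(4|u|\kappa(x)^2)^{11}$. By (8) and Hölder's inequality, $\|u-\tilde u\|_{\mu,2}\le Cs^{12}$, so the error in Lemma 2 is at most $Cs^2$. Also, $\tilde u$ is an odd function of $u$. By (7) and (8), the increase of the $x$-part of $\Phi$, averaged over $\pm u$, is at most
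$$C\sum_l\mu_l\psi(x_l)u_l^2\le C\|\psi(x)\|_{\mu,24/23}\,\|u^2\|_{\mu,24}\le Cs^2 .$$
This proves (9). We also record that $\Lambda(s+s')\le4\Lambda(s)+4\Lambda(s')$ and that
$$\mathbb E\Lambda(s|\xi|)\le\frac{2s}{\pi}\int_0^\infty\frac{\Lambda(\lambda)}{\lambda^2}\,d\lambda\le2s.\tag{10}$$

*3) Imaginary coordinates.* Consider candidate (b) at level $k$, and put $y'=y-v/\beta$. Since $z=x+i\beta y'+iv$, inequality (5) gives $\mathbb EU(x+\xi v+i\beta y')\ge U(z)$.

For $l\in B$ with $\beta_l>0$, we have $y'_l=(1-\tau/\beta_l)y_l$. Convexity then gives
$$\beta_l\big(\phi(y_l)-\phi(y_l')\big)\ge\tau\big(\phi(y_l)-e\big).$$
Both sides vanish if $\beta_l=0$. Since $\|v\|_{\mu,48}\le\tau\mu(B)^{1/48}$, stability together with (9) and (10) yields
$$\tau\sum_{l\in B}\mu_l(\phi(y_l)-e)\le C\tau\mu(B)^{1/48}+\epsilon .$$
Here $\epsilon\le\tau\mu(B)$, so $\mu(B)\le Ce^{-48k/47}$. Summing over the levels gives
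$$\|\psi(y)\|_{\mu,1}\le C,\qquad\|\kappa(y)^2\|_{\mu,48}\le C.\tag{11}$$
These bounds do not depend on how thin the rectangles are.

*4) Each device.* Consider candidate (c) for device $n$, and call its arguments $u$ and $y'$. Both $u$ and $y'-y$ change sign under $\vartheta\mapsto\vartheta+\pi$.

For $l\notin A$, we have $\beta_l\ge w_n$, so $t_{nl}^2=w_n\beta_l$. Moreover, $|y'_l-y_l|\le t_{nl}/\beta_l\le1/(4\kappa(y_l)^2)$. By (7) and (11),
$$\mathbb E\Phi(x,y')-\Phi(x,y)\le C\sum_{l\notin A}\mu_l\psi(y_l)\frac{t_{nl}^2}{\beta_l}\le Cw_n .$$

For $l\in A$, we have $t_{nl}\le4w_n\kappa(y_l)^2$. This is clear if $t_{nl}=w_n$. Otherwise it follows from $t_{nl}=w_n\beta_l/t_{nl}$ and the definition of $A$. Since every $t_{nl}\le\sqrt{w_n}$, (11) gives
$$\|u\|_{\mu,48}\le\sqrt{w_n}+Cw_n|\xi|.$$
By (10), it follows that $\mathbb E\Lambda(\|u\|_{\mu,48})\le Cw_n$.

Finally, (5) and then (3) give
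$$\mathbb EU(x+u+i\beta y')\ge\mathbb EU(z+v)\ge U(z)+w_n\log\frac{\sum_l|h_{nl}|t_{nl}}{|f_n(z)|}.$$
Insert these three estimates into (9). Stability and $\epsilon\le w_n$ show that the last logarithm is at most $C$. This is (1).

*5) Reaching a stable state.* We always have $F\le\log\sqrt2$. Since $\mathbb E|f_n(G_0)|^2=\|h_n\|_2^2\ge1/L$, the initial state satisfies $\mathbb EF\ge-C\log(2L)$. The potential never decreases, and from an unstable state its expected increase exceeds $\epsilon$. The probability that the first $J$ states are all unstable is therefore at most $C\log(2L)/(\epsilon J)$. As $1/\epsilon=4NL$, the proposition follows. ∎

## Appendix C: Proofs of Theorems 1 and 2 and Corollary 1

*Proof of Theorem 1(i).* Elements with $D_l=0$ can be absorbed into the direct paths. Devices whose required bound is zero can be dropped, and the other weights increased.

Some point of $Q_l$ lies at distance at least $S_l/(2D_l)$ from the line through a diameter. Its orthogonal projection lies on that diameter. The resulting triangle contains a rectangle with sides $D_l/2$ and $S_l/(4D_l)$, which we write as
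$$q_l+\sigma_l\big([-1,1]+i\beta_l[-1,1]\big),\qquad|\sigma_l|=D_l/4,\quad\beta_l=S_l/(2D_l^2)\le1 .$$
Put $d_n'=d_n+\sum_lh_{nl}q_l$, and add a coordinate $z_0$ with $\beta_0=0$. Apply Proposition 1, after normalization, to the form $z_0$ with weight $1/2$ and to the forms
$$g_n(z)=\frac{2d_n'}{c_0}z_0+\sum_lh_{nl}\sigma_lz_l$$
with weights $w_n/2$. By (1), the number $z_0$ is real with $c_0/2\le|z_0|\le1$. Hence $\theta_l=q_l+\sigma_lc_0z_l/(2z_0)$ lies in $Q_l$, and
$$|f_n(\theta)|=\frac{c_0|g_n(z)|}{2|z_0|}\ge\frac{c_0^2}{16}\sum_l|h_{nl}|\max\Big\{\sqrt{w_nS_l/2},\ w_nD_l\Big\}.\qquad∎$$

Both converses use a planar covering lemma.

**Lemma 3.** *A rectangle with sides $a\ge b\ge0$ can be covered by $N$ closed discs of radii $3s_n$, where $s_n=\max\{\sqrt{w_nab},\,w_na\}$.*

*Proof:* The case $b=0$ is clear. Otherwise, order the weights decreasingly. Choose each center $\omega_n$ in the part of the rectangle not yet covered, and stop if nothing remains. Suppose that some point is uncovered after $N$ steps.

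Each $\omega_n$ lies in a closed subrectangle with sides $s_n$ and $\min\{b,s_n\}$. Its area is at least $w_nab$ and its diameter is at most $\sqrt2s_n$. For $j<n$, we have $|\omega_j-\omega_n|>3s_j>\sqrt2(s_j+s_n)$, so these subrectangles are disjoint. Their total area is at least $ab$, yet they miss a neighborhood of the uncovered point. This is a contradiction. ∎

*Proof of Theorem 1(ii).* Let $b\le D$ be the width of $Q$ perpendicular to a diameter. Then $Q$ lies in a $D\times b$ rectangle and contains a quadrilateral of area $Db/2$, so $Db\le2S$. Take the centers $\omega_n$ from Lemma 3, and set $f_n(\theta)=L^{-1}\sum_l\theta_l-\omega_n$. The average of the $\theta_l$ lies in $Q$. Thus $|f_n(\theta)|\le3\max\{\sqrt{2w_nS},w_nD\}$ for some $n$. ∎

*Proof of Theorem 2.* (i) Apply Theorem 1(i) to $Q_l=\theta_l^0Q_\eta$. By Section IV-A, the resulting $\theta$ is admissible and
$$|f_n(\theta)|^2\ge c\|h_n\|_1^2(w_n\eta^{3/2}+w_n^2\eta).$$
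This proves the claim if $|d_n|\le2\|h_n\|_1$. Otherwise $\rho_n\ge1/9$ for every configuration.

(ii) Let $p$ and $q$ be the averages of $\theta_l$ over the two halves of the surface. Take
$$f_0=\frac{p+q}2,\qquad f_n=\frac{q-p}2-\omega_nf_0 .$$
Then $\|h_0\|_1=1$ and $\|h_n\|_1=(|1+\omega_n|+|1-\omega_n|)/2\ge1$.

For admissible $\theta$, put $\omega=(q-p)/(q+p)$. Then $q=f_0(1+\omega)$ and $p=f_0(1-\omega)$. Passivity gives $|1\pm\omega|^2\le1/(1-\eta)\le1+2\eta$, so
$$2|\operatorname{Re}\omega|+|\omega|^2\le2\eta .$$
Thus $\omega$ lies in a fixed rectangle with sides $2\sqrt{2\eta}$ and $2\eta$. Choose the $\omega_n$ by Lemma 3 for this rectangle. Since $f_n=f_0\,(\omega-\omega_n)$ and $|f_0|\le1$, some $n$ has
$$\rho_n\le9\max\{4\sqrt2\,w_n\eta^{3/2},\ 8w_n^2\eta\}.$$

(iii) Let $w_n$ be the $n$-th term of $\Sigma$ divided by $\Sigma$. The quantity $w_n\eta^{3/2}+w_n^2\eta$ is at least $\rho_n^*/\Sigma$ if $\Sigma\le1$, and at most $2\rho_n^*/\Sigma$ if $\Sigma\ge1$. Now apply (i) and (ii). ∎

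*Proof of Corollary 1.* We use Spencer's theorem in its rounding form [17], [18]. For a real $m\times L$ matrix $M$ with entries in $[-1,1]$ and any $p\in[0,1]^L$, there is $p'\in\{0,1\}^L$ with $\|M(p-p')\|_\infty\le C\sqrt m$.

Let $\alpha=\arcsin\sqrt\eta$, and let $\mathcal A_l$ be the set of $2^b$-th roots of unity in $\theta_l^0Q_\eta$. The roots are spaced at most $\alpha/2$ apart. Hence $\mathcal A_l$ meets each of the arcs $[-\alpha,-\alpha/2]$, $[-\alpha/4,\alpha/4]$ and $[\alpha/2,\alpha]$ around $\theta_l^0$. A triangle inscribed in the unit circle has area equal to one quarter of the product of its sides. Therefore $Q_l=\operatorname{conv}\mathcal A_l$ has area at least $c\eta^{3/2}$ and diameter between $c\sqrt\eta$ and $2\sqrt\eta$.

Theorem 1(i), with weights $w_n'=(w_n+1/N)/2$, gives $\theta\in\prod_lQ_l$ with
$$|f_n(\theta)|\ge c\|h_n\|_1\big(\sqrt{w_n'}\,\eta^{3/4}+w_n'\sqrt\eta\big).\tag{12}$$
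By Carathéodory's theorem, $\theta_l=p_la_l+(1-p_l)e_l$, where $a_l\in\mathcal A_l$ and $e_l$ lies on a segment between two points of $\mathcal A_l$. Round $p$, using as rows the real and imaginary parts of the vectors $(h_{nl}(a_l-e_l))_l$, each scaled to have entries in $[-1,1]$. Then round the selected points $e_l$ in the same way.

The result lies in $\prod_l\mathcal A_l$, so it is admissible. Each $f_n$ has changed by at most $C\chi\sqrt{N\eta}\,\|h_n\|_1/L$. Since $w_n'\ge1/(2N)$, the condition on $L$ makes this at most half of the right side of (12). The direct path is handled as in Theorem 2(i). ∎

## Appendix D: Proof of Theorem 3

By rescaling the coordinates and the forms, assume that $a_lb_l=1$ and $\|h_n\|_2=1$. Put $k_l=(a_l-b_l)/(a_l+b_l)$ and
$$P(z)=\frac12\sum_l\big(|z_l|^2-k_l\operatorname{Re}(z_l^2)\big)=\sum_l\frac{b_lx_l^2+a_ly_l^2}{a_l+b_l}.$$
Let $U=\sum_nw_n\log|f_n|$. The function $U-P$ tends to $-\infty$ at infinity, so it attains its maximum $M$ at some $z=x+iy$. No $f_n$ vanishes there, and $\nabla U(z)=\nabla P(z)$.

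*1) The maximizer lies in $\mathcal E$.* Put $p_l=x_l/a_l+iy_l/b_l$. We must show that $\|p\|_2\le1$. For $\zeta\ne0$, define
$$Z_l(\zeta)=\frac{a_l+b_l}2p_l\zeta+\frac{a_l-b_l}2\frac{\bar p_l}{\zeta},\qquad H(\zeta)=\frac12\sum_l\Big(|p_l|^2+k_l\operatorname{Re}\big(\bar p_l^2\zeta^{-2}\big)\Big).$$
On $|\zeta|=1$, we have $Z_l=a_l\operatorname{Re}(p_l\zeta)+ib_l\operatorname{Im}(p_l\zeta)$. Hence $Z(1)=z$, and $P(Z(\zeta))=H(\zeta)$ on this circle.

The function $W(\zeta)=U(Z(\zeta))-H(\zeta)-\log|\zeta|$ is subharmonic and bounded above on $|\zeta|\ge1$. It is at most $M$ on the circle, and $W(1)=M$. By the maximum principle, its derivative at $1$ along the positive real axis is at most $0$.

We now compute this derivative. Since $Z_l'(1)=b_l\operatorname{Re}p_l+ia_l\operatorname{Im}p_l$ and $\nabla U(z)=\nabla P(z)$, the derivative of $U\circ Z$ equals
$$\sum_l\frac{2b_l(\operatorname{Re}p_l)^2+2a_l(\operatorname{Im}p_l)^2}{a_l+b_l}=\|p\|_2^2-\sum_lk_l\operatorname{Re}(p_l^2).$$
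The derivative of $H$ is $-\sum_lk_l\operatorname{Re}(p_l^2)$. Thus the derivative of $W$ is $\|p\|_2^2-1$, and $z\in\mathcal E$.

*2) The maximizer avoids the planks.* This step follows [10], [11]. Put $\lambda_0=f_n(z)$. On the line $z+(\lambda-\lambda_0)\bar h_n$, we have $f_n=\lambda$ and
$$U-P=w_n\log|\lambda|-|\lambda|^2/2+V(\lambda),$$
where $V$ is subharmonic on $\mathbb C$. On the circle $|\lambda|=|\lambda_0|$, the function $V$ is largest at $\lambda_0$. By the maximum principle, its outward radial derivative there is nonnegative. Stationarity of $U-P$ then gives $w_n/|\lambda_0|-|\lambda_0|\le0$, that is, $|f_n(z)|^2\ge w_n$.

*3) Sharpness.* Return to the original scaling. On $\mathcal E$, the coordinate $z_1$ ranges over an ellipse of area $\pi a_1b_1$. Fix $\delta>0$. By Vitali's covering theorem and compactness, this ellipse is covered by finitely many open discs, with centers $\omega_n$ and radii $r_n$ satisfying $\sum_nr_n^2\le(1+\delta)a_1b_1$. Take $f_n=z_1-\omega_n$ and $w_n=r_n^2/\sum_jr_j^2$. Every $z\in\mathcal E$ then has $|f_n(z)|^2<(1+\delta)w_na_1b_1$ for some $n$. ∎

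## References

[1] J. Tong, H. Zhang, L. Fu, A. Leshem, and Z. Han, "Two-stage resource allocation in reconfigurable intelligent surface assisted hybrid networks via multi-player bandits," arXiv:2406.05780, 2024.

[2] Q. Wu and R. Zhang, "Towards smart and reconfigurable environment: Intelligent reflecting surface aided wireless network," *IEEE Commun. Mag.*, vol. 58, pp. 106–112, 2020.

[3] H. Zhang, B. Di, L. Song, and Z. Han, "Reconfigurable intelligent surfaces assisted communications with limited phase shifts: How many phase shifts are enough?" *IEEE Trans. Veh. Technol.*, vol. 69, pp. 4498–4502, 2020.

[4] Z.-Q. Luo, N. D. Sidiropoulos, P. Tseng, and S. Zhang, "Approximation bounds for quadratic optimization with homogeneous quadratic constraints," *SIAM J. Optim.*, vol. 18, pp. 1–28, 2007.

[5] L. Yashvanth and C. R. Murthy, "On the impact of an IRS on the out-of-band performance in sub-6 GHz and mmWave frequencies," *IEEE Trans. Commun.*, vol. 72, 2024.

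[6] H. X. Cordova, "Sharp minimum-rate guarantees for power-based discrete RIS design," arXiv:2611.07548, 2026.

[7] W. Verreault, "Plank theorems and their applications: A survey," *Bull. London Math. Soc.*, vol. 58, 2026.

[8] K. Ball, "The plank problem for symmetric bodies," *Invent. Math.*, vol. 104, pp. 535–543, 1991.

[9] K. Ball, "The complex plank problem," *Bull. London Math. Soc.*, vol. 33, pp. 433–442, 2001.

[10] O. Ortega-Moreno, "The complex plank problem, revisited," *Discrete Comput. Geom.*, vol. 71, 2024.

[11] A. Glazyrin, R. Karasev, and A. Polyanskii, "Extensions of polynomial plank covering theorems," *Bull. London Math. Soc.*, vol. 56, 2024.

[12] F. L. Nazarov, "The Bang solution of the coefficient problem," *Algebra i Analiz*, vol. 9, 1997.

[13] D. Galicer, O. Ortega-Moreno, and D. Pinasco, "Strong polarization and entropy," arXiv:2606.02567, 2026.

[14] G. Pisier, "Grothendieck's theorem, past and present," *Bull. Amer. Math. Soc.*, vol. 49, pp. 237–323, 2012.

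[15] G. Akemann, M. Duits, and L. D. Molag, "The elliptic Ginibre ensemble: A unifying approach to local and global statistics for higher dimensions," *J. Math. Phys.*, vol. 64, 2023.

[16] A. Akopyan, R. Karasev, and F. Petrov, "Bang's problem and symplectic invariants," *J. Symplectic Geom.*, vol. 17, 2019.

[17] J. Spencer, "Six standard deviations suffice," *Trans. Amer. Math. Soc.*, vol. 289, pp. 679–706, 1985.

[18] L. Lovász, J. Spencer, and K. Vesztergombi, "Discrepancy of set-systems and matrices," *European J. Combin.*, vol. 7, pp. 151–160, 1986.
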